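\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}

\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Short proof of the algebraic solution to\\ box-constrained bi-criteria problem of rating alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of rating alternatives from two matrices of pairwise comparisons when each rating is confined to a given interval. Log-Chebyshev approximation turns it into a bi-objective problem of tropical optimization, for which N.~Krivulin found the Pareto front and all Pareto-optimal solutions in closed form. We give a short self-contained proof of his theorem over an arbitrary linearly ordered radicable idempotent semifield. We show that two error levels can be met exactly when they satisfy one system of monomial inequalities, and then read off the front by asking which of these inequalities hold with equality. The only combinatorial tool is the pigeonhole principle. The argument also settles the degenerate cases in which the original formulas are undefined, and it applies to any number of criteria. We illustrate it on a decision problem with four alternatives.
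\end{abstract}

\section{Introduction}

Ratings of alternatives often have to be derived from judgments that compare the alternatives two at a time. When the judgments are made under several criteria, a vector of ratings that fits one criterion well may fit another badly, and one seeks all the compromises that cannot be improved. This paper concerns the case of two criteria with lower and upper bounds on the ratings.

\subsection{Problems with one criterion}

Comparisons under one criterion form a positive matrix $\bm{A}=(a_{ij})$ with $a_{ij}a_{ji}=1$, and the task is to find ratings $x_{i}$ whose ratios $x_{i}/x_{j}$ are close to $a_{ij}$. The classical answers are the principal eigenvector \cite{Saaty} and the vector of geometric means of the rows \cite{Crawford}. Elsner and van den Driessche \cite{Elsner} showed that the largest relative error is minimized by an eigenvector of $\bm{A}$ in max-algebra, which brought the problem into tropical mathematics.

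\subsection{Problems with several criteria}

Benek Gursoy, Mason and Sergeev \cite{Gursoy} treated the errors for several matrices as separate objectives and proved that Pareto-optimal ratings exist. For two criteria, Krivulin described all such ratings, first without constraints \cite{K2020}, then with bounds on the ratios of ratings \cite{K2021}, and then with box constraints \cite[Theorem~4]{K2022}. More recently, Hassan, Aminu and Muhammad \cite{Hassan} used mean-payoff games to describe by half-planes the attainable values in a related problem with two pseudolinear objectives.

The only proof of the box-constrained theorem that we know is the original one. It starts from the general solution of a tropical linear inequality, which is obtained in \cite{K2015} from the irreducible case by means of the block-triangular normal form. This is combined with the solution of a second inequality to give two existence conditions. Each condition is expanded by its own binomial identity into three families of bounds. Finally, two functions $G$ and $H$ are shown to be decreasing and mutually inverse, and the front is located from the position of the graph of $G$ relative to two lines.

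In this paper, we prove the same theorem directly from the definitions, with no auxiliary lemmas. Two observations shorten the argument. First, the traces of matrix products and the terms contributed by the box obey the same bound for the same reason. They can therefore be merged into coefficients $w_{km}$, and all conditions on the objective values become one system $w_{km}\leq\alpha^{m}\beta^{k}$. Second, a solution of this system is minimal exactly when each variable occurs in an inequality that holds with equality. This gives the front without any study of the curve.

The parameters $\alpha,\beta$ and the matrix $\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B}$ belong to the statement of the theorem, and the idea of expanding the powers of this matrix is Krivulin's \cite{K2020,K2022}. Step~1 below carries a vector inequality along a matrix product, as in \cite[Theorem~3.1]{Gursoy}. Step~2 is the usual construction of potentials from optimal paths, and includes the standard proof of an inequality of Carr\'e \cite{Carre}. Step~4 is a multiplicative form of the familiar active-constraint test from linear programming. These references serve only as attribution, since every step is proved here.

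Section~\ref{S-approx} formulates the decision problem, and Section~\ref{S-prelim} fixes the notation. The theorem, its proof and two extensions are in Section~\ref{S-main}. Section~\ref{S-appl} returns to the decision problem with a numerical example, and Section~\ref{S-concl} concludes.

\section{Log-Chebyshev approximation under two criteria}
\label{S-approx}

Let $\bm{A}$ be a pairwise comparison matrix of order $n$ and $\bm{x}$ a positive vector. The number $\log a_{ij}-\log(x_{i}/x_{j})$ changes sign when $i$ and $j$ are interchanged. Hence its largest absolute value, the log-Chebyshev error, equals $\log\max_{i,j}x_{i}^{-1}a_{ij}x_{j}$. For two such matrices $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ and bounds $g_{j}\leq h_{j}$, we thus look for positive vectors that solve
\begin{equation}
\begin{aligned}
\min_{\bm{x}}
&&&
\Bigl(\max_{i,j}x_{i}^{-1}a_{ij}x_{j},\ \max_{i,j}x_{i}^{-1}b_{ij}x_{j}\Bigr);
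\\
\text{s.t.}
&&&
g_{j}\leq x_{j}\leq h_{j},
\qquad j=1,\ldots,n.
\end{aligned}
\label{P-decision}
\end{equation}

\section{Preliminary algebraic definitions}
\label{S-prelim}

We work in the setting of \cite{K2022} and keep its notation.

\subsection{Idempotent semifield}

Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a linearly ordered radicable idempotent semifield. This means that the nonzero elements form a linearly ordered abelian group under multiplication, in which every element has roots of all orders; the zero $\mathbb{0}$ is absorbing and is the least element; and $a\oplus b$ is the larger of $a$ and $b$. We omit the sign $\otimes$ and take empty sums to be $\mathbb{0}$.

Multiplication by a nonzero element and raising to a positive rational power are strictly increasing maps. In particular, $(a\oplus b)^{1/p}=a^{1/p}\oplus b^{1/p}$. The main example is the max-algebra $\mathbb{R}_{\max}$, formed by the nonnegative reals with $\oplus=\max$ and ordinary multiplication.

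\subsection{Matrices and vectors}

Matrices are added and multiplied by the usual rules with $\oplus$ in place of $+$. Inequalities between matrices, vectors or pairs of scalars are understood entrywise. For a matrix $\bm{C}=(c_{ij})\in\mathbb{X}^{n\times n}$, the trace and the Kleene star are
\begin{equation*}
\tr\bm{C}=c_{11}\oplus\cdots\oplus c_{nn},
\qquad
\bm{C}^{\ast}=\bm{I}\oplus\bm{C}\oplus\cdots\oplus\bm{C}^{n-1},
\end{equation*}
where $\bm{I}=\bm{C}^{0}$ is the identity matrix.

A vector is regular if all its entries are nonzero. For a regular column or row $\bm{x}$, the conjugate $\bm{x}^{-}$ is obtained by transposing $\bm{x}$ and inverting its entries. For a regular column $\bm{x}$, any column $\bm{y}$ and any scalar $a$, we have
\begin{equation}
\bm{x}^{-}\bm{y}\leq a
\quad\Longleftrightarrow\quad
\bm{y}\leq a\bm{x},
\label{E-conj}
\end{equation}
because both sides say that $y_{i}\leq ax_{i}$ for all $i$.

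\subsection{Matrix products}

Given $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$ and integers $k,m\geq0$, let $\bm{F}_{km}$ be the sum of all products of $k$ factors $\bm{B}$ and $m$ factors $\bm{A}$, taken in any order:
\begin{equation*}
\bm{F}_{km}
=
\bigoplus_{\substack{i_{0}+\cdots+i_{k}=m\\ i_{0},\ldots,i_{k}\geq0}}
\bm{A}^{i_{0}}\bm{B}\bm{A}^{i_{1}}\cdots\bm{B}\bm{A}^{i_{k}}.
\end{equation*}
In particular, $\bm{F}_{0m}=\bm{A}^{m}$ and $\bm{F}_{k0}=\bm{B}^{k}$.

\section{Box-constrained bi-objective optimization problem}
\label{S-main}

For $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$ and $\bm{g},\bm{h}\in\mathbb{X}^{n}$, consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}}
&&&
(\bm{x}^{-}\bm{A}\bm{x},\ \bm{x}^{-}\bm{B}\bm{x});
\\
\text{s.t.}
&&&
\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-main}
\end{equation}
We call $\bm{x}$ feasible if it is regular and satisfies the constraint, and call the pair $(\bm{x}^{-}\bm{A}\bm{x},\bm{x}^{-}\bm{B}\bm{x})$ its value. The Pareto front consists of the minimal elements among the values of feasible vectors. A feasible vector is Pareto-optimal if its value lies on the front.

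\subsection{Solution of bi-objective problem}

\begin{theorem}[Krivulin \cite{K2022}]
\label{T-main}
Suppose that the matrices $\bm{A}$ and $\bm{B}$ are nonzero, the vector $\bm{h}$ is regular, and $\bm{g}\leq\bm{h}$. Put $\alpha_{0}=\lambda\oplus\gamma$ and $\beta_{0}=\mu\oplus\delta$, where
\begin{align*}
\lambda&=\bigoplus_{k=1}^{n}(\tr\bm{A}^{k})^{1/k},
&
\gamma&=\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{A}^{k}\bm{g})^{1/k},
\\
\mu&=\bigoplus_{k=1}^{n}(\tr\bm{B}^{k})^{1/k},
&
\delta&=\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{B}^{k}\bm{g})^{1/k},
\end{align*}
and for $s,t>\mathbb{0}$ put
\begin{align*}
G(s)
&=
\bigoplus_{k=1}^{n-1}\bigoplus_{m=1}^{n-k}s^{-m/k}(\tr\bm{F}_{km})^{1/k}
\oplus
\bigoplus_{k=1}^{n-2}\bigoplus_{m=1}^{n-k-1}s^{-m/k}(\bm{h}^{-}\bm{F}_{km}\bm{g})^{1/k},
\\
H(t)
&=
\bigoplus_{k=1}^{n-1}\bigoplus_{m=1}^{n-k}t^{-k/m}(\tr\bm{F}_{km})^{1/m}
\oplus
\bigoplus_{k=1}^{n-2}\bigoplus_{m=1}^{n-k-1}t^{-k/m}(\bm{h}^{-}\bm{F}_{km}\bm{g})^{1/m}.
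\end{align*}
Problem \eqref{P-main} then has the following solution.
\begin{enumerate}
\item
If $H(\beta_{0})\leq\alpha_{0}$, the Pareto front is the single point $(\alpha_{0},\beta_{0})$.
\item
If $H(\beta_{0})>\alpha_{0}$, the front consists of the points $(\alpha,G(\alpha))$ with $\alpha_{0}\leq\alpha\leq H(\beta_{0})$.
\item
The Pareto-optimal solutions are exactly the regular vectors of the form
\begin{equation}
\bm{x}=(\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B})^{\ast}\bm{u},
\qquad
\bm{g}\leq\bm{u}\leq(\bm{h}^{-}(\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B})^{\ast})^{-},
\label{E-param}
\end{equation}
where $(\alpha,\beta)$ runs over the front.
\end{enumerate}
\end{theorem}

The statement evaluates $H$ at $\beta_{0}$ and inverts $\alpha_{0}$, so it presupposes that these scalars are nonzero. We read it in this way, and solve the remaining cases in Section~\ref{S-degenerate}.

\begin{proof}
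For $k,m\geq0$ with $1\leq k+m\leq n$, define
\begin{equation*}
w_{km}
=
\begin{cases}
\tr\bm{F}_{km}\oplus\bm{h}^{-}\bm{F}_{km}\bm{g}, & \text{if $k+m<n$};
\\
\tr\bm{F}_{km}, & \text{if $k+m=n$}.
\end{cases}
\end{equation*}
Let $R$ be the set of pairs $(\alpha,\beta)$ of nonzero scalars such that
\begin{equation}
w_{km}\leq\alpha^{m}\beta^{k},
\qquad
1\leq k+m\leq n.
\label{I-R}
\end{equation}
Taking roots and comparing with the definitions in the theorem, we see that the inequalities with $k=0$ say that $\alpha\geq\alpha_{0}$, and those with $m=0$ say that $\beta\geq\beta_{0}$. We call the others mixed. They say that $\beta\geq G(\alpha)$ when solved for $\beta$, and that $\alpha\geq H(\beta)$ when solved for $\alpha$.

For nonzero $\alpha$ and $\beta$, let $X(\alpha,\beta)$ be the set of feasible vectors with value at most $(\alpha,\beta)$, and write
\begin{equation*}
\bm{C}=\alpha^{-1}\bm{A}\oplus\beta^{-1}\bm{B},
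\qquad
\bm{v}=(\bm{h}^{-}\bm{C}^{\ast})^{-}.
\end{equation*}
The vector $\bm{v}$ is defined and regular because $\bm{h}^{-}\bm{C}^{\ast}\geq\bm{h}^{-}$. By \eqref{E-conj}, a feasible $\bm{x}$ lies in $X(\alpha,\beta)$ exactly when $\bm{A}\bm{x}\leq\alpha\bm{x}$ and $\bm{B}\bm{x}\leq\beta\bm{x}$, that is, when $\bm{C}\bm{x}\leq\bm{x}$.

\medskip
\noindent\emph{Step 1. If $\bm{x}\in X(\alpha,\beta)$, then $(\alpha,\beta)\in R$ and $\bm{x}$ has the form \eqref{E-param}.}

Applying the factors of each product to $\bm{x}$ one at a time gives the middle inequality in the chain
\begin{equation*}
\bm{F}_{km}\bm{g}
\leq
\bm{F}_{km}\bm{x}
\leq
\alpha^{m}\beta^{k}\bm{x}
\leq
\alpha^{m}\beta^{k}\bm{h}.
\end{equation*}
Since $\bm{x}$ is regular, the middle inequality bounds every diagonal entry of $\bm{F}_{km}$ by $\alpha^{m}\beta^{k}$. The two ends of the chain give the same bound for $\bm{h}^{-}\bm{F}_{km}\bm{g}$. This proves \eqref{I-R}.

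Moreover, $\bm{C}\bm{x}\leq\bm{x}$ implies $\bm{C}^{\ast}\bm{x}=\bm{x}$. Hence $\bm{v}^{-}\bm{x}=\bm{h}^{-}\bm{x}\leq\mathbb{1}$, so $\bm{x}\leq\bm{v}$ and \eqref{E-param} holds with $\bm{u}=\bm{x}$.

\medskip
\noindent\emph{Step 2. If $(\alpha,\beta)\in R$, then regular vectors of the form \eqref{E-param} exist, and all of them lie in $X(\alpha,\beta)$.}

By distributivity, $\bm{C}^{p}=\bigoplus_{k+m=p}\alpha^{-m}\beta^{-k}\bm{F}_{km}$. Thus \eqref{I-R}, together with $\bm{h}^{-}\bm{g}\leq\mathbb{1}$, yields
\begin{equation*}
\tr\bm{C}^{p}\leq\mathbb{1}
\quad(1\leq p\leq n),
\qquad
\bm{v}^{-}\bm{g}=\bm{h}^{-}\bm{C}^{\ast}\bm{g}\leq\mathbb{1}.
\end{equation*}
So $\bm{g}\leq\bm{v}$, and the choice $\bm{u}=\bm{v}$ gives the regular vector $\bm{C}^{\ast}\bm{v}\geq\bm{v}$.

The $(i,j)$ entry of $\bm{C}^{n}$ is a sum of products $c_{i_{0}i_{1}}\cdots c_{i_{n-1}i_{n}}$ with $i_{0}=i$ and $i_{n}=j$. In each product two of the $n+1$ indices coincide, say $i_{q}=i_{q+p}$ with $p\geq1$. The $p$ factors between them have product at most $\tr\bm{C}^{p}\leq\mathbb{1}$, and the other factors have product at most the $(i,j)$ entry of $\bm{C}^{n-p}$. Therefore $\bm{C}^{n}\leq\bm{C}^{\ast}$, and so $\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast}$. Any $\bm{x}=\bm{C}^{\ast}\bm{u}$ with $\bm{g}\leq\bm{u}\leq\bm{v}$ now satisfies
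\begin{equation*}
\bm{C}\bm{x}\leq\bm{x},
\qquad
\bm{x}\geq\bm{u}\geq\bm{g},
\qquad
\bm{h}^{-}\bm{x}=\bm{v}^{-}\bm{u}\leq\mathbb{1}.
\end{equation*}
The last inequality means that $\bm{x}\leq\bm{h}$, so $\bm{x}\in X(\alpha,\beta)$ if $\bm{x}$ is regular.

\medskip
\noindent\emph{Step 3. The front is the set of minimal points of $R$, and statement~3 holds.}

The value of a feasible vector has nonzero coordinates because $\bm{A}$ and $\bm{B}$ are nonzero, and so it lies in $R$ by Step~1. Every point of $R$ is greater than or equal to such a value by Step~2. Hence $R$ and the set of values have the same minimal points. At a minimal point, $X(\alpha,\beta)$ is the set of feasible vectors whose value equals $(\alpha,\beta)$, and Steps~1 and~2 identify this set with the regular vectors \eqref{E-param}.

\medskip
\noindent\emph{Step 4. Statements 1 and 2 hold.}

If $H(\beta_{0})\leq\alpha_{0}$, then $(\alpha_{0},\beta_{0})$ belongs to $R$ and is its least element. This is statement~1.

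Call an inequality in \eqref{I-R} tight at a point if it holds there with equality. \emph{A point of $R$ is minimal if and only if each variable has a positive exponent in some tight inequality.} Indeed, if this condition holds, passing to a smaller point violates a tight inequality. If it fails, say for $\alpha$, then $\alpha>\alpha_{0}\oplus H(\beta)$, and we can lower $\alpha$ to $\alpha_{0}\oplus H(\beta)$ without leaving $R$.

Now let $H(\beta_{0})>\alpha_{0}$, so that $(\alpha_{0},\beta_{0})\notin R$. A tight inequality with $k=0$ forces $\alpha=\alpha_{0}$, and one with $m=0$ forces $\beta=\beta_{0}$, so these two kinds cannot both occur at a point of $R$. A point of $R$ is therefore minimal exactly when a mixed inequality is tight, that is, when $\beta=G(\alpha)$. Finally, $(\alpha,G(\alpha))$ lies in $R$ exactly when $\alpha\geq\alpha_{0}$ and $G(\alpha)\geq\beta_{0}$. The last condition says that $w_{km}\geq\alpha^{m}\beta_{0}^{k}$ for some $k,m\geq1$, which is the same as $\alpha\leq H(\beta_{0})$. This is statement~2.
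\end{proof}

\begin{example}
For $n=2$, the only mixed inequality is $\tr(\bm{A}\bm{B})\leq\alpha\beta$. The front is the point $(\alpha_{0},\beta_{0})$ if this point satisfies the inequality. Otherwise it is the part of the curve $\alpha\beta=\tr(\bm{A}\bm{B})$ on which $\alpha\geq\alpha_{0}$ and $\beta\geq\beta_{0}$.
\end{example}

\subsection{Solution of degenerate problems}
\label{S-degenerate}

Nonzero matrices can give $\alpha_{0}=\mathbb{0}$ or $\beta_{0}=\mathbb{0}$, and the front may then be empty. For instance, take $n=2$, $\bm{B}=\bm{I}$ and $\bm{g}=\bm{0}$ in $\mathbb{R}_{\max}$, and let $a_{12}=1$ be the only nonzero entry of $\bm{A}$. None of the values $(x_{2}/x_{1},1)$ is minimal.

The proof covers such data as well. If $\mathbb{X}=\{\mathbb{0},\mathbb{1}\}$, there is only one regular vector and nothing to optimize, so assume that there is a scalar $\varepsilon$ with $\mathbb{0}<\varepsilon<\mathbb{1}$. Steps~1--3 do not use the condition $\alpha_{0},\beta_{0}>\mathbb{0}$, and so statement~3 is unchanged. The test for minimality in Step~4 also remains valid: to keep $\alpha$ nonzero, we lower it to $\alpha_{0}\oplus H(\beta)\oplus\varepsilon\alpha$, and we treat $\beta$ likewise.

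When $\alpha_{0}$ or $\beta_{0}$ is zero, we have $(\alpha_{0},\beta_{0})\notin R$. As in Step~4, the front then consists of the points $(\alpha,G(\alpha))$ with nonzero coordinates such that $\alpha\geq\alpha_{0}$ and $G(\alpha)\geq\beta_{0}$. In other words, Theorem~\ref{T-main} stays true if we regard $H(\mathbb{0})$ as larger than every scalar and discard points with a zero coordinate.

\subsection{Solution of problems with many objectives}

The extension to three or more criteria is proposed in \cite{K2022} as a topic for further research. Since the test for minimality does not refer to a plane curve, it carries over directly.

Let $\bm{A}_{1},\ldots,\bm{A}_{r}$ be nonzero matrices of order $n$, and let $\bm{g}$ and $\bm{h}$ be as in Theorem~\ref{T-main}. Let $\nu=(\nu_{1},\ldots,\nu_{r})$ run over the tuples of nonnegative integers whose sum $|\nu|$ lies between $1$ and $n$. Denote by $\bm{F}_{\nu}$ the sum of all products with $\nu_{l}$ factors $\bm{A}_{l}$ for each $l$. Put $w_{\nu}=\tr\bm{F}_{\nu}\oplus\bm{h}^{-}\bm{F}_{\nu}\bm{g}$, omitting the second term when $|\nu|=n$, and write $\bm{\alpha}^{\nu}=\alpha_{1}^{\nu_{1}}\cdots\alpha_{r}^{\nu_{r}}$.

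\begin{proposition}
\label{P-many}
Let $\mathbb{X}\ne\{\mathbb{0},\mathbb{1}\}$. The Pareto front for the objectives $\bm{x}^{-}\bm{A}_{1}\bm{x},\ldots,\bm{x}^{-}\bm{A}_{r}\bm{x}$ under the constraint $\bm{g}\leq\bm{x}\leq\bm{h}$ consists of the regular $\bm{\alpha}\in\mathbb{X}^{r}$ such that
\begin{enumerate}
\item
$w_{\nu}\leq\bm{\alpha}^{\nu}$ for all $\nu$;
\item
for each $l$, equality holds for some $\nu$ with $\nu_{l}\geq1$.
\end{enumerate}
The solutions at such a point are the regular vectors $\bm{C}^{\ast}\bm{u}$ with $\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{C}^{\ast})^{-}$, where $\bm{C}=\alpha_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus\alpha_{r}^{-1}\bm{A}_{r}$.
\end{proposition}
\begin{proof}
Steps~1--3 apply word for word with $\bm{F}_{\nu}$ and $\bm{\alpha}^{\nu}$ in place of $\bm{F}_{km}$ and $\alpha^{m}\beta^{k}$. They give the solutions, and show that the front consists of the minimal regular points that satisfy condition~1. Under condition~2, every smaller point violates a tight inequality. If condition~2 fails for $l$, take $\mathbb{0}<\varepsilon<\mathbb{1}$ and multiply $\alpha_{l}$ by
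\begin{equation*}
\varepsilon\oplus\bigoplus_{\nu:\ \nu_{l}\geq1}(w_{\nu}\bm{\alpha}^{-\nu})^{1/\nu_{l}}<\mathbb{1}.
\end{equation*}
This gives a smaller regular point that still satisfies condition~1.
\end{proof}

\section{Application to bi-criteria rating problem}
\label{S-appl}

Problem \eqref{P-decision} is problem \eqref{P-main} over $\mathbb{R}_{\max}$. Pairwise comparison matrices have unit diagonal, so $\alpha_{0},\beta_{0}\geq1$ and Theorem~\ref{T-main} applies. Each inequality in \eqref{I-R} is by itself a lower bound on the errors, so it is sometimes enough to compute a few of the coefficients.

\begin{example}
Consider the data of \cite[Example~3]{K2022}:
\begin{equation*}
\bm{A}
=
\begin{pmatrix}
1 & 3 & 4 & 2\\
1/3 & 1 & 1/2 & 1/3\\
1/4 & 2 & 1 & 4\\
1/2 & 3 & 1/4 & 1
\end{pmatrix},
\qquad
\bm{B}
=
\begin{pmatrix}
1 & 2 & 4 & 2\\
1/2 & 1 & 1/3 & 1/2\\
1/4 & 3 & 1 & 4\\
1/2 & 2 & 1/4 & 1
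\end{pmatrix},
\end{equation*}
with $\bm{g}=(1,0,0,0)^{T}$ and $\bm{h}=(1,1/6,1,1)^{T}$.

Here $w_{01}=\bm{h}^{-}\bm{A}\bm{g}=2$ and $w_{10}=\bm{h}^{-}\bm{B}\bm{g}=3$, so every value is at least $(2,3)$. The feasible vector $\bm{x}=(1,1/6,1/2,1/4)^{T}$ found in \cite{K2022} satisfies $\bm{A}\bm{x}=2\bm{x}$ and $\bm{B}\bm{x}=(2,1/2,1,1/2)^{T}\leq3\bm{x}$. This confirms that the front is the point $(2,3)$.

Any Pareto-optimal $\bm{y}$ has $y_{1}=1$ and $\bm{A}\bm{y}\leq2\bm{y}$. The entry $a_{21}$ gives $y_{2}\geq1/6=h_{2}$, and the entries $a_{41}$, $a_{34}$ and $a_{13}$ give $1/4\leq y_{4}\leq y_{3}/2\leq1/4$. Hence $\bm{y}=\bm{x}$, and the solution is unique.
\end{example}

\section{Conclusions}
\label{S-concl}

We have derived Krivulin's solution of the box-constrained bi-criteria problem from the single system $w_{km}\leq\alpha^{m}\beta^{k}$. One chain of inequalities shows that the system is necessary for the error levels $\alpha$ and $\beta$ to be met, and the pigeonhole principle shows that it is sufficient. The tight inequalities then determine the Pareto front.

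The same reasoning describes the front for $r$ criteria by $\binom{n+r}{r}-1$ inequalities, many of which may be redundant. It would be useful to find the essential ones without computing all the coefficients.

\end{document}
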